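# The Price of a Finite Alphabet in Adversarial Wiretap Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a $(\rho_r,\rho_w)$ adversarial wiretap (AWTP) channel, the adversary adaptively reads a fraction $\rho_r$ of a codeword and adds errors to a fraction $\rho_w$. Wang and Safavi-Naini showed that the secrecy capacity is $\Delta=1-\rho_r-\rho_w$ when the alphabet may grow with the code length. We study fixed alphabets, for $\rho_r,\rho_w,\Delta>0$. Write the capacity for $b$-bit symbols as $\Delta-\kappa/b$, and put $\mu=\min\{\rho_w,\Delta\}$.

For statistical secrecy we prove that, as $b\to\infty$ through even values, $\kappa$ is asymptotically between $\mu$ and $O(\mu\log^2(2/\mu))$. Earlier methods give at best the binary entropy $h(\rho_w)$. We show that this value is asymptotically exact, even for perfect secrecy, when $\Delta\ge\rho_w\ln(1/\rho_w)$. It is too large by an unbounded factor when $\rho_w$ is fixed and $\Delta\to0$. The codes behind these results are not efficient.

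We also construct explicit, polynomial-time, perfectly secure codes with $\kappa=O(\log(2/\Delta))$. This improves to $O(\Delta\log(2/\Delta))$ if the adversary reads and writes the same positions. Consequently, in 1-round secure message transmission over many wires, with a fraction $(1-\Delta)/2$ corrupted and $\Delta\le1/10$, $\Theta(\log(1/\Delta))$ bits per wire are necessary and sufficient for rate $\Delta/2$.

## I. Introduction

Wyner's wiretap channel [1], generalized in [2], obtains secrecy from noise and needs no shared key. Ozarow and Wyner [3] let the eavesdropper choose the symbols she sees. Wang and Safavi-Naini [4] also let her jam: she reads $\rho_rN$ symbols of a codeword of length $N$, and uses them to choose an additive error of weight at most $\rho_wN$.

The main theorem of [4] gives explicit perfectly secure codes of rate $\Delta-\xi$, where $\Delta=1-\rho_r-\rho_w$ is the capacity. Their symbols have on the order of $\xi^{-2}\log N$ bits, and constant alphabets are left as an open problem. In this paper we ask how long the symbols must be.

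### A. Our Results

Let $\mathsf C^\epsilon(\Sigma)$ be the secrecy capacity over a fixed alphabet $\Sigma$ with leakage $\epsilon$. Define the *penalty* $\kappa^\epsilon(\Sigma)$ by
$$\mathsf C^\epsilon(\Sigma)=\Delta-\frac{\kappa^\epsilon(\Sigma)}{\log|\Sigma|}.$$
With penalty $\kappa$, rate $\Delta-\xi$ takes $\kappa/\xi$ bits per symbol. We assume throughout that $\rho_r,\rho_w,\Delta>0$.

*1) Rate upper bound.* For every $\epsilon<1$ the penalty is positive, and for large alphabets it is at least $\Delta\log(1+\rho_w/\Delta)-o(1)$ (Theorem 1). For comparison, the bound on $\mathsf C^\epsilon$ in [4] exceeds $\Delta$ when $\epsilon>0$.

*2) Code families.* We obtain the following penalties. The constants in $O(\cdot)$ are absolute, and a channel is *restricted* if its read and write sets coincide.

| Channel | Secrecy | Alphabet | Penalty at most | Efficient | Theorem |
|---|---|---|---|---|---|
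| general | perfect | $\mathbb F_2^b$ | $O(\log\frac2\Delta)$ | yes | 2 |
| restricted | perfect | $\mathbb F_2^b$ | $O(\Delta\log\frac2\Delta)$ | yes | 2 |
| general | perfect | $\mathbb F_2^b$, $b$ even | $h(\rho_w)+7b2^{-b/2}$ | no | 3 |
| general | perfect | $\mathbb F_2^b$ | $O(\sqrt\Delta\log\frac2\Delta)$ | no | 3 |
| general | statistical | any large abelian group | $O(\Delta\log^2\frac2\Delta)$ | no | 4 |

The savings for small $\Delta$ come from redundancy that the adversary can see. Such redundancy reduces the randomness needed for secrecy by almost as much as it reduces the size of the code. It is therefore cheap, and the receiver can still use it to locate errors.

*3) Secrecy capacity.* For $0<\epsilon<1$ and all $(\rho_r,\rho_w)$, these bounds determine the large-alphabet penalty to within a factor $O(\log^2(2/\mu))$. When $\Delta\ge\rho_w\ln(1/\rho_w)$ they determine its limit, also for $\epsilon=0$ (Theorem 5).

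*4) Relation with SMT.* For 1-round secure message transmission (SMT) near the threshold $1/2$, we find the optimal number of bits per wire up to an absolute constant (Corollary 1).

### B. Related Work

The best published rate that we know of for a fixed alphabet of size $q$ is
$$1-\rho_r-H_q(\rho_w),\tag{1}$$
where $H_q$ is the $q$-ary entropy function. C. Wang [5] proved it for $q=2$ with statistical secrecy. Dey, Jaggi and Langberg [6] generalized that result and noted that it extends to larger $q$, and [7] partly derandomized the binary codes. The penalty of (1) tends to $h(\rho_w)$.

Cramer et al. [8] and Cheraghchi [9] obtain robust secret sharing with constant-size shares from list decoding. Explicit list-decodable codes near capacity are known over constant alphabets [10], [11]. However, a code that is list decodable at radius $\rho_w$ has rate at most $1-H_q(\rho_w)$, and making the adversary's view uniform uses $\rho_r$ of that rate. This route therefore cannot pass (1). For $\rho_w$ near $1/2$ it needs $\Omega(1/\Delta)$ bits per symbol for any positive rate.

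Our upper bound starts from the reduction to a memoryless channel in [5]. It uses the strong converse of [12] and a convexity analysis in the spirit of [13].

Our explicit code borrows several ideas. Shares that authenticate one another go back to Rabin and Ben-Or [14]. Hemenway and Ostrovsky [15] place the checks on an expander, and Bishop et al. [16] keep the verification graph secret. We store tags as solutions of linear systems, as in [17], and decode with the vertex cover relaxation of [18]. Randomizing errors with a hidden seed is from [19], and decoding bit layers successively is as in [20]. Our random coding argument conditions on the adversary's view as in [5], [6], and obtains secrecy by concentration as in [21].

### C. Discussion and Future Work

For fixed $\rho_w$ and $\Delta\to0$, our bounds for statistical secrecy differ by a factor of order $\log(1/\Delta)$. The gap for perfect secrecy on the general channel is larger. We do not have efficient versions of Theorems 3 and 4, and our constructions give nothing for very small alphabets such as $\mathbb F_2$.

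*Organization:* Sections II and III give background and definitions. Section IV proves the upper bound, and Section V gives the explicit code. Section VI treats capacity, Section VII treats SMT, and Section VIII concludes.

## II. Preliminaries

We abbreviate $r=\rho_r$, $p=\rho_w$ and $\lambda=1-p$, so that $\Delta=\lambda-r$. The logarithm $\log$ is to base two. Entropy, mutual information and statistical distance are $\mathsf H$, $\mathsf I$ and $\mathbf{SD}$. All parameters are fixed as $N\to\infty$. *With high probability* means with probability $1-2^{-\Omega(N)}$.

*1) Algebraic manipulation detection (AMD) codes.* Let $\mathbb F$ be a finite field of characteristic two, and let $k$ be the least odd integer with $k\ge m+2$. The AMD code of [22] maps $x\in\mathbb F^m$ to $(x,z,z^k+\sum_{l=1}^m x_lz^l)$, with $z$ uniform. After a fixed nonzero offset is added, validity is a nonzero polynomial equation in $z$ of degree below $k$. It therefore holds with probability at most $(m+2)/|\mathbb F|$.

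*2) Algebraic geometry codes.* A random word of length $N$ is *$r'$-uniform* if any set of at most $r'N$ of its symbols is jointly uniform. The following form of coset coding [3], [23] is proved in the Appendix.

**Lemma 1.** Let $a$ be even and $R=1-r'-p'-7\cdot2^{-a/2}>0$. For all large $N$ there is an explicit randomized code over $\mathbb F_2^a$ of length $N$ and rate at least $R$, with the following properties.

- Encoding is injective and $\mathbb F_2$-linear in the message and the randomness.
- For every message, the codeword is $r'$-uniform.
- The codeword can be recovered in polynomial time from $e$ errors and $f$ erasures whenever $2e+f\le p'N$.

*3) Expanders.* For every large $N$ one can construct in polynomial time a $512$-regular graph $\Gamma$ on $[N]$ whose walk matrix $\mathbf M$ has all nontrivial eigenvalues in $[-1/8,1/8]$ [24].

*4) Limited independence.*

**Lemma 2.** Consider at most $N$ events, each of probability at most $\theta/4$. Suppose that any $k$ of them are independent, where $k\le\theta N/2$. Then more than $\theta N$ of them occur with probability at most $2^{-k}$.

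*Proof.* If $X$ counts the events that occur, then $\mathbb E\binom Xk\le(\theta N/4)^k/k!$. If $X>\theta N$, then $\binom Xk\ge(\theta N/2)^k/k!$. Apply Markov's inequality. ∎

## III. Model and Definitions

We use the model of [4]. The alphabet $\Sigma$ is an abelian group of order $q\ge2$, and Alice sends $c\in\Sigma^N$ to Bob.

**Definition 1.** In an *$(r,p)$-AWTP channel*, Eve adaptively reads $c$ on a set $S_r$ of at most $rN$ positions. She then chooses an error $e$ supported on a set $S_w$ of at most $pN$ positions, and Bob receives $c+e$. The channel is *restricted* if $r=p$ and $S_r=S_w$.

**Definition 2.** An *$(\epsilon,\delta)$-AWTP code* has a randomized encoder and a deterministic decoder. For every strategy of Eve, her views under any two messages are within statistical distance $\epsilon$, and every message is decoded wrongly with probability at most $\delta$. With message set $\mathcal M$, its rate is $\log|\mathcal M|/(N\log q)$.

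**Definition 3.** $\mathsf C^\epsilon(\Sigma)$ is the supremum of the rates attained by $(\epsilon,\delta_N)$-AWTP codes over $\Sigma$ of all large lengths $N$, with $\delta_N\to0$. Secrecy is *perfect* if $\epsilon=0$, and *statistical* if $0<\epsilon<1$.

Interleaving reads and writes does not help Eve, since she knows her own errors. We may also fix her coins. A possible view $(S,x_S)$ then occurs exactly when $c_S=x_S$. Hence secrecy is perfect if, for each fixed $S$ with $|S|\le rN$, the law of $c_S$ does not depend on the message.

## IV. A Bound on the Rate over a Fixed Alphabet

Put $g_0=rp/(\lambda\Delta)$ and
$$\kappa_*=\min_{0<x\le p}k(x),\qquad k(x)=\Delta\log\frac px+x\log\Big(1+\frac\lambda x\Big)+\lambda\log\Big(1+\frac x\lambda\Big).$$

**Theorem 1.** Let $0\le\epsilon<1$. The following hold for general and for restricted channels.

1. For every $\Sigma$, we have $\kappa^\epsilon(\Sigma)>0$ and $\kappa^\epsilon(\Sigma)\ge\Delta\min\{\log q,\log g_0\}$.
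2. As $q\to\infty$, we have $\kappa^\epsilon(\Sigma)\ge\kappa_*-o(1)$.
3. We have $\kappa_*\ge\Delta\log(1+p/\Delta)\ge\mu$. If $\Delta\ge p\ln(1/p)$, then $\kappa_*=h(p)$.

We first pass to a memoryless channel. Let $B$ be a Bernoulli$(p)$ variable, independent of the input $X$. Let $Y=X$ if $B=0$, and let $Y$ be a fresh uniform symbol if $B=1$.

**Lemma 3.** We have $\mathsf C^\epsilon(\Sigma)\log q\le\Lambda$, where
$$\Lambda=\max_{V\to X\to Y}\,[\mathsf I(V;Y)-r\,\mathsf I(V;X)].$$

*Proof.* Fix $r'<r$ and $p'<p$. Eve may read each symbol independently with probability $r'$, obtaining $Z^N$. She may instead add a uniform group element to each symbol independently with probability $p'$. Each attack exceeds her budget with probability $o(1)$, and each can be run with $S_r=S_w$.

An AWTP code is thus a code for a memoryless wiretap channel. For a uniform message $M$, it has error at most $\delta+o(1)$ and $\mathbf{SD}(P_{MZ^N},P_MP_{Z^N})\le\epsilon+o(1)$.

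Tyagi and Watanabe [12, Sec. VI] prove that if these two quantities are bounded by constants with sum below one, then the asymptotic rate is at most the capacity $\max[\mathsf I(V;Y)-\mathsf I(V;Z)]$ of [2]. Here $\mathsf I(V;Z)=r'\mathsf I(V;X)$. The range of $V$ can be bounded in terms of $q$, so the maximum is attained and is continuous in $(r',p')$. Let $(r',p')\to(r,p)$. ∎

*Proof of Theorem 1.* In parts 1 and 2 we measure all quantities in nats. For a distribution $P$ on $\Sigma$, put
$$\phi(g)=(\lambda g+p)\ln(\lambda g+p)-rg\ln g,\qquad f(P)=\frac1q\sum_y\phi(qP(y)).$$
If $X\sim P$, then $f(P)=\ln q-\mathsf H(Y)-r(\ln q-\mathsf H(X))$. Therefore
$$\mathsf I(V;Y)-r\,\mathsf I(V;X)=\mathbb E f(P_{X|V})-f(P_X).\tag{2}$$
Also
$$\phi''(g)=\frac{\lambda\Delta g-rp}{g(\lambda g+p)}.$$
So $\phi$ is concave on $[0,g_0]$, and $0\le\phi''(g)\le\Delta/g$ for $g\ge g_0$.

*Part 1.* We have $\mathsf I(V;Y)\le\mathsf I(V;Y,B)=\lambda\mathsf I(V;X)$, so $\Lambda\le\Delta\ln q$. Equality would force $X$ to be uniform and determined by $V$. In that case $\mathsf I(V;Y)=\mathsf I(X;Y)<\lambda\ln q$, by strict concavity of entropy. So the penalty is positive.

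Let $\Phi(g)=\Delta(g\ln(g/g_0)-g+g_0)$ for $g\ge g_0$, and let $\Phi(g)=0$ otherwise. Then $\phi-\Phi$ is concave, so replacing $\phi$ by $\Phi$ cannot decrease (2). The function $\Phi$ is convex and nonnegative, with $\Phi(0)=0$. Hence $\Phi(g)\le g\Phi(q)/q$ on $[0,q]$, and
$$\Lambda\le\Phi(q)/q\le\Delta\max\{0,\ln(q/g_0)\}.$$

*Part 2.* By (2), $\Lambda\le\max f-\min f$. Expanding $\mathsf H(Y,B)$ in two ways gives
$$f(P)=\Delta\ln q-h(p)+[\mathsf H(B|Y)-\Delta\mathsf H(P)].$$
The bracket is negative if $\mathsf H(P)\ge1/\Delta$. Otherwise let $T=\{y:P(y)\ge q^{-1/2}\}$. Then $|T|\le\sqrt q$ and $P(\Sigma\setminus T)\le2/(\Delta\ln q)$. Guessing $B=0$ exactly when $Y\in T$ is wrong with probability $o(1)$, so $\mathsf H(B|Y)=o(1)$ by Fano's inequality. Thus
$$\max f\le\Delta\ln q-h(p)+o(1).$$

Next, $f(P)=\mathbb E\phi(g)$ for a nonnegative random variable $g$ of mean one. Move its mass in $(0,g_0)$ to the two endpoints, preserving the mean. Then merge its mass in $[g_0,\infty)$ at the conditional mean. Neither step increases $\mathbb E\phi(g)$. The result equals $1/\alpha$ with some probability $\alpha\in(0,1]$, and zero otherwise. Direct substitution gives
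$$\alpha\phi(1/\alpha)+(1-\alpha)\phi(0)=k(p\alpha)-h(p).$$
Hence $\min f\ge\kappa_*-h(p)$, and part 2 follows.

*Part 3.* The expression $\lambda\log(1+x/\lambda)$ increases with $\lambda$, and $\lambda\ge\Delta$. So
$$k(x)\ge\Delta\log(p/x+p/\Delta)\ge\Delta\log(1+p/\Delta)\ge\mu.$$
The sign of $k'(x)$ is that of $x\ln(1+\lambda/x)-\Delta$, which increases with $x$. If $\Delta\ge p\ln(1/p)$, it is nonpositive on $(0,p]$, and the minimum is $k(p)=h(p)$. ∎

## V. Explicit AWTP Code Construction

Each symbol consists of a long *payload* and a short *label*. The labels let Bob find nearly all corrupted positions. The payload is then decoded in layers, each of which exposes most of the remaining errors.

Fix $\beta\in(0,1]$ and choose the following parameters.

- Let $\theta=\Delta^2/3000$.
- Let $d$ be the least even integer with $d\ge840\beta^{-1}\ln(e/\theta)$.
- Let $t=10d$ and $\mathbb F=\mathbb F_{2^t}$, with trace $\mathrm{Tr}:\mathbb F\to\mathbb F_2$.

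Thus $t=O(\beta^{-1}\log(2/\Delta))$.

### A. Labels That Locate Errors

Let the payload $u=(u_1,\dots,u_N)$ have symbols in $\mathbb F^{2m}$. Assume that it is $(r+\eta)$-uniform for some $\eta>0$. For $x\in\mathbb F^{2m}$, put $Q(x)=\sum_{l=1}^mx_lx_{m+l}$.

> **Labelling.** Alice does the following.
>
> 1. For each $i$, she draws $\sigma_i=(\alpha_i,v_i,\omega_i)\in\mathbb F^3$ and $\tau_i\in\mathbb F$, uniformly and independently. The first $9d$ bits of $\alpha_i$ define a walk $j(i,1),\dots,j(i,d)$ in $\Gamma$ from $i$. She sets $y_i=(\sigma_i,\tau_i,Q(u_i))\in\mathbb F^5$.
>
> 2. For $s\in[d]$, the *check* $(i,s)$ has verifier $i$ and target $j=j(i,s)$. It is the equation
> $$\mathrm{Tr}\big(v_i\omega_i^{7s}P_{ij}(\omega_i)\big)=\tau_{i,s},\qquad P_{ij}(X)=\pi_j+\sum_{l=1}^5y_{j,l}X^l+\langle u_i,u_j\rangle X^6.$$
> Here $\tau_{i,s}$ is bit $s$ of $\tau_i$, and $\pi_j\in\mathbb F$ is an unknown.
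>
> 3. Let $F$ be the set of $j$ for which the coefficients $v_i\omega_i^{7s}$ of the checks with target $j$ are linearly dependent over $\mathbb F_2$. For $j\notin F$, she draws $\pi_j$ uniformly among the solutions of those checks. For $j\in F$, she draws it uniformly from $\mathbb F$.
>
> 4. The label of $i$ is a fresh AMD encoding of $(y_i,\pi_i)$. It has $8t$ bits.
>
> **Locating.** Bob does the following with the received symbols.
>
> 1. He forms the set $V$ of positions whose label is a valid AMD codeword and satisfies $y_{i,5}=Q(u_i)$.
>
> 2. He joins $i,j\in V$ by an edge if a check with verifier $i$ and target $j$ fails. Loops are allowed.
>
> 3. By linear programming, he finds $x\in[0,1]^V$ that minimizes $\sum_ix_i$ subject to $x_i+x_j\ge1$ on all edges.
>
> 4. He outputs $E=([N]\setminus V)\cup\{i:x_i\ge1/2\}$.

The set $F$ is a function of $\sigma=(\sigma_i)$, so it is independent of $u$.

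**Lemma 4.** For each $S\subseteq[N]$, the law of the labels on $S$ given $(u,\sigma)$ depends only on $u_S$, $\sigma_S$ and $F$.

*Proof.* Condition also on $\tau_S$. A check with target in $S$ and verifier $i\notin S$ has its own uniform bit $\tau_{i,s}$, which occurs in no other check with target in $S$. For $j\in S\setminus F$, the system for $\pi_j$ has full row rank. Averaging over those bits therefore makes $\pi_j$ uniform among the solutions of the checks whose verifier lies in $S$. This happens independently for different $j$, and those checks involve only data on $S$. The values $\pi_j$ for $j\in F$ and the AMD randomness are fresh. ∎

Fix a strategy of Eve, and define the following.

- $U=[N]\setminus(S_r\cup S_w)$ is the set of untouched positions.
- $W$ is the set of read positions in $V$ at which $(u_i,y_i,\pi_i)$ was changed.
- $Z$ is the set of unread positions in $V$ with a nonzero error.
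- A position $i\in U$ is *blind* if some $j$ on its walk has a payload error $e_j'\ne0$ with $\langle u_i,e_j'\rangle=0$.

The sets $U$ and $W$ are determined by the view. Since $W\subseteq S_r\cap S_w$,
$$|U|\ge|W|+\Delta N\ge(1+\Delta)|W|.\tag{3}$$

**Lemma 5.** With high probability, $|F|\le\theta N$, $|Z|\le2\theta N$, and at most $\theta N$ positions are blind.

*Proof.* Let $n_{ij}$ count the visits to $j$ by the walk from $i$, and let $n_j=\sum_in_{ij}$. Then $\mathbb En_j=d$. A walk returns to its current vertex within $d$ steps with probability at most $\sum_{s\le d}(1/N+8^{-s})\le1/4$. Hence $\Pr[n_{ij}\ge k]\le4^{1-k}\mathbb En_{ij}$. It follows that $\mathbb E2^{n_{ij}}\le1+2\mathbb En_{ij}$, and so $\mathbb E2^{n_j}\le e^{2d}$.

Given the walks, a nonempty sum of the coefficients at $j$ has the form $\sum_iv_ig_i(\omega_i)$, where some $g_i$ is a nonzero polynomial of degree at most $7d$. The sum vanishes with probability at most $(7d+1)2^{-t}$. Thus
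$$\Pr[j\in F]\le e^{2d}(7d+1)2^{-t}\le\theta/2.$$
Changing one $\sigma_i$ changes $|F|$ by at most $2d$, so McDiarmid's inequality gives the bound on $|F|$.

Now condition on the view, which fixes the error. The AMD randomness at unread positions is still independent and uniform. So unread positions with a label error lie in $V$ with probability at most $8\cdot2^{-t}$ each, independently given all other variables.

By Lemma 4, the law of $u$ given the view and $\sigma$ is its law given $u_{S_r}$. Under this law, any $\lfloor\eta N\rfloor$ unread payload symbols are independent and uniform. For $e'\ne0$, the difference $Q(u_i+e')-Q(u_i)$ is a nonconstant affine function of $u_i$. So an unread position with an error only in its payload lies in $V$ with probability $2^{-t}$. Similarly, a position of $U$ is blind with probability at most $d2^{-t}$.

Apply Lemma 2 to these three families of events, with $k=\lfloor\min\{\eta,\theta/2\}N\rfloor$. ∎

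Say that $i\in U$ *misses* $A\subseteq W$ if $i$ is not blind and the error changes the left side of none of its checks with target in $A$.

**Lemma 6.** With high probability the following holds. If $|U|\ge\beta N$, then for every $A\subseteq W$ at least $(1+\Delta)|A|-\theta N$ positions of $U$ do not miss $A$.

*Proof.* We proceed in three steps.

*Removing the dependence on $F$.* For a fixed set $F_0$, consider a simulator that runs Eve and looks up $(u_i,\sigma_i)$ when she reads $i$. It samples the rest of the label, given the earlier labels, from the law of Lemma 4 with $F_0$ in place of $F$. It halts if that law is undefined. When $F_0=F$, it produces the true law of the view given $(u,\sigma)$.

Missing is a function of the view, $u$ and $\sigma$. By Lemma 5, it therefore suffices to sum the failure probabilities of the simulators with $|F_0|\le\theta N$. For each simulator, given $u$ and the view, the $\sigma_i$ with $i\in U$ are independent and uniform. We work under this conditioning.

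*One pair of sets.* Fix a walk for $i$ that leaves $i$ not blind and visits $A$ exactly $n\ge1$ times. At each visit, the error changes $P_{ij}$ by a nonzero polynomial of degree at most six. After multiplication by $X^{7s}$, these $n$ polynomials use disjoint monomials. So every nonempty sum of them is nonzero and has degree at most $7d+6$. Expanding the $n$ trace conditions in additive characters of $v_i$ gives
$$\Pr_{v_i,\omega_i}[i\text{ misses }A]\le2^{-n}+(7d+6)2^{-t}\le(3/4)^n.$$

Let $A\subseteq W$ and $B\subseteq U$ have densities $a,a'\ge\theta/2$ in $[N]$. Let $\mathbf D$ be diagonal, with entry $3/4$ on $A$ and $1$ elsewhere, and let $\mathbf J$ have all entries $1/N$. As in [25], write $\mathbf M=(\mathbf J+\mathbf C)/2$ with $\|\mathbf C\|\le1$. Then
$$\|\mathbf{MD}\|\le\tfrac12\big(\sqrt{1-7a/16}+1\big)\le1-a/10.$$
Count only the visits in the last $d/2$ steps. The average over $i\in B$ of the probability of missing $A$ is then at most
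$$\frac{\mathbf 1_B^{T}\mathbf M^{d/2}(\mathbf{MD})^{d/2}\mathbf 1}{|B|}\le\Big(1+\frac{2^{-d/2}}{\sqrt{a'}}\Big)\Big(1-\frac a{10}\Big)^{d/2}\le e^{-ad/40}.$$
By independence and the AM–GM inequality,
$$\Pr[\text{every }i\in B\text{ misses }A]\le e^{-d|A||B|/(40N)}.\tag{4}$$

*All pairs.* We must consider the pairs with $|U\setminus B|<(1+\Delta)|A|-\theta N$. By (3), such a pair satisfies
$$|A|>\theta N/2,\qquad|B|>|W\setminus A|+\theta N,\qquad|U\setminus B|<2|A|.$$
Put $k=\min\{|A|,|B|\}$, so that $\theta N/2<k\le N/2$. Since $2|A|+|B|>\beta N$, the bound (4) is at most $e^{-d\beta k/120}$.

If $k=|A|$, describe the pair by $A$ and $U\setminus B$. Otherwise describe it by $W\setminus A$ and $B$. In either case both sets have size at most $2k$, so there are at most $2(e/\theta)^{4k}$ pairs. There are at most $(e/\theta)^{2k}$ choices of $F_0$. The total probability is therefore at most
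$$\sum_{k>\theta N/2}2(e/\theta)^{6k}e^{-d\beta k/120}=2^{-\Omega(N)}.\qquad∎$$

Put $D=([N]\setminus V)\cup W\cup Z$. This set lies in $S_w$ and contains every position with a payload error. It is determined by the view, because its unread members are exactly the unread positions with a nonzero error.

**Lemma 7 (Error location).** With high probability, $|E\triangle D|\le\Delta N/100$ if $|U|\ge\beta N$, and $|E\triangle D|\le(3\beta+\Delta/100)N$ otherwise.

*Proof.* Assume the conclusions of Lemmas 5 and 6, and let $W'=W\setminus F$. Every edge meets $W\cup Z\cup F$. By the optimality of $x$,
$$\sum_ix_i\le|W'|+3\theta N.\tag{5}$$
If $|U|<\beta N$, then $|W|<\beta N$ by (3). In this case $|E\triangle D|\le2\sum_ix_i+|W|+|Z|\le(3\beta+8\theta)N$.

Now let $|U|\ge\beta N$. Every check with target in $W'$ held when it was sent, so it fails if its left side changes. Hence each $A\subseteq W'$ has at least $(1+\Delta)|A|-2\theta N$ neighbours in $U$.

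Apply this to $A=\{j\in W':x_j\le1-\alpha\}$, whose neighbours all have $x_i\ge\alpha$, and integrate over $\alpha\in(0,1]$. With $X=\sum_{j\in W'}(1-x_j)$, we obtain
$$(1+\Delta)X-2\theta N\le\sum_{i\in V\setminus W'}x_i\le X+3\theta N,$$
where the second inequality is (5). So $X\le5\theta N/\Delta$ and $\|x-\mathbf 1_{W'}\|_1\le13\theta N/\Delta$. Rounding at $1/2$ at most doubles this distance. Adding $|F|+|Z|$ gives $|E\triangle D|\le29\theta N/\Delta\le\Delta N/100$. ∎

### B. The Code

Let $\Sigma=\mathbb F_2^b$ with $b\ge14t$. Let $b_1$ be the largest multiple of $2t$ with $b_1+8t\le b$. Each symbol holds a $b_1$-bit payload and a label. Any remaining bits are set to zero and ignored.

Let $a$ be the least even integer with $2^{-a/2}\le\Delta/100$, and note that $a\le t$. Split the payload into layers $0,1,\dots,J$ of even lengths
$$a_0=a,\qquad a_l=2^{l-1}a\ \ (1\le l<J),\qquad 2^{J-1}a\le a_J<3\cdot2^{J-1}a.$$
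For $l\ge1$ put $\gamma_l=2^{-2^{l-2}a}$. Then $2^{-a_l/2}\le\gamma_l$, and $2^{-a_{l-1}}=\gamma_l$ for $l\ge2$.

Each layer uses the code of Lemma 1 with $r'=r+\eta$, where $\eta=\Delta/(100b)$. Layers 0 and 1 have $p'=p+\Delta/100$. Layer $l\ge2$ has $p'=p+2\gamma_l$.

> **Encoding.**
>
> 1. Alice draws a *seed* of $n=\lfloor\Delta N/b\rfloor$ independent uniform nonzero elements $\chi_0,\dots,\chi_{n-1}$ of $\mathbb F_{2^{b_1-a}}$. She encodes it in layer 0, which holds at least $\Delta N$ bits.
> 2. She encodes the message in layers $1,\dots,J$. All layers use independent randomness.
> 3. At position $i$, she regards layers $1,\dots,J$ as one element of $\mathbb F_{2^{b_1-a}}$ and multiplies it by $\chi_{i\bmod n}$.
> 4. She labels the resulting payload $u$.
>
> **Decoding.**
>
> 1. Bob computes $E$ and decodes layer 0 with $E$ erased.
> 2. He undoes the multiplications and decodes layer 1 with $E$ erased.
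> 3. For $l=2,\dots,J$, he decodes layer $l$, erasing exactly the positions at which layer $l-1$ was found to be in error.

**Lemma 8 (Secrecy).** Eve's view is independent of the message and the seed.

*Proof.* For each message and seed, the layers are independent and $(r+\eta)$-uniform. Step 3 is a bijection at each position, so $u$ is $(r+\eta)$-uniform as well. By Lemma 4, the law of $c_S$ is determined by the law of $u_S$. ∎

**Lemma 9 (Reliability).** If Eve always leaves $|U|\ge\beta N$, then decoding succeeds with high probability.

*Proof.* Apply Lemma 7 for each message and seed. With $E$ erased, the numbers of errors and erasures satisfy
$$2e+f\le2|D\setminus E|+|E|=|D|+|E\triangle D|\le(p+\Delta/100)N.$$
So layers 0 and 1 are recovered with high probability.

By Lemma 8, the seed is independent of the error. After division by $\chi_{i\bmod n}$, a nonzero error in the multiplied part becomes a uniform nonzero element. It vanishes on layer $l-1$ with probability at most $\gamma_l$. The number of positions at which this happens is a sum of $n$ independent bounded terms, with mean at most $\gamma_lN$. By Hoeffding's inequality it is at most $2\gamma_lN$ with high probability.

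The errors left in layer $l$ are among those positions, and every erased position is corrupted. Hence $2e+f\le(p+2\gamma_l)N$, and the layers are recovered in turn. ∎

**Theorem 2.** There is an absolute constant $K$ with the following property. Let $0<\beta\le1$ and $b_0=K\beta^{-1}\log(2/\Delta)$. For every integer $b>b_0$ and all large $N$, there is an explicit perfectly secure code over $\mathbb F_2^b$ of rate at least
$$\Delta(1-b_0/b),$$
with encoding and decoding in time polynomial in $N$. Its error probability is $2^{-\Omega(N)}$ against every adversary who always has $|S_r\cup S_w|\le(1-\beta)N$.

One may take $\beta=\Delta$ for the general channel, and $\beta=1/2$ for the restricted channel.

*Proof.* Only the rate remains. We have $\sum_{l\ge1}\gamma_la_l\le3a\sum_{k\ge1}k\gamma_1^k\le a\Delta/25$. By Lemma 1, the number of message bits per position is at least
$$\Delta(b_1-a)-\eta b-\frac{a\Delta}{100}-9\sum_{l\ge1}\gamma_la_l\ \ge\ \Delta(b_1-2a)\ \ge\ \Delta(b-12t).$$
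Choose $K$ so that $b_0\ge14t$. ∎

## VI. Secrecy Capacity

In this section the channel is general, and we place no limit on computation.

### A. Perfect Secrecy

**Theorem 3.** For even $b$, we have $\kappa^0(\mathbb F_2^b)\le h(p)+7b2^{-b/2}$. For every $b$, we have $\kappa^0(\mathbb F_2^b)=O(\sqrt\Delta\log(2/\Delta))$.

*Proof.* Fix a small $\eta>0$. Encode $x\in\mathbb F_2^k$ as a payload with $b_1$-bit symbols, using one code from Lemma 1 with $r'=r+\eta$ and $p'=p$. Bob tries a family of erasure sets $E'$.

- For the first bound, take $b_1=b$, use no labels, and let $D$ be the support of the error. Bob tries all sets of size $\lfloor pN\rfloor$. Put $\gamma=h(p)+\eta$.
- For the second bound, attach labels with $\beta=\sqrt\Delta/16$, and choose $b_1$ as in Section V-B. Bob tries all $E'$ with $|E'|\le pN$ and $|E'\triangle E|\le4\beta N$. By Lemma 7, with high probability these sets include $D$ and all lie within distance $8\beta N$ of $D$. Put $\gamma=h(\sqrt\Delta/2)$.

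In both cases, with high probability, the sets tried lie in a family of at most $2^{\gamma N}$ sets determined by $D$. One of the sets tried covers all payload errors.

For each $E'$, at most one codeword agrees with the received payload outside $E'$. By linearity, its existence and the offset of its message from $x$ depend only on the error $e$ and on $E'$. So Bob obtains a list that contains $x$ and lies in $x+\mathcal O(e,D)$, for a set $\mathcal O(e,D)$ of size at most $2^{\gamma N}$. The view, and hence $(e,D)$, is independent of $x$.

We now use the argument of Zyablov and Pinsker [26]. Draw a uniform linear map from $\mathbb F_2^k$ to $\mathbb F_2^{\lceil(\gamma+\eta)N\rceil}$. Its kernel contains $n_0$ independent elements of a given $\mathcal O(e,D)$ with probability at most $2^{-\eta n_0N}$. There are at most $2^{(b+1)N}$ pairs $(e,D)$. So for a constant $n_0>(b+1)/\eta$, some kernel meets every $\mathcal O(e,D)$ in at most $2^{n_0}$ points.

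Embed the ambient space of an AMD code over $\mathbb F_{2^{\lceil\eta N\rceil}}$ linearly in this kernel, and let $x$ be the AMD encoding of the message. The message can have $k-(\gamma+4\eta)N-O(1)$ bits. Each of the at most $2^{n_0}$ nonzero offsets gives a valid AMD codeword with probability $O(2^{-\eta N})$. So with high probability $x$ is the only valid entry of Bob's list.

Letting $\eta\to0$ gives
$$\kappa^0\le\Delta(b-b_1)+7b_12^{-b_1/2}+\gamma.$$
This also holds when no room is left for a message, because $\kappa^0\le\Delta b$ always. The first bound follows. For the second, we may assume $b\ge14t$ for the same reason. Then $b-b_1\le10t=O(\Delta^{-1/2}\log(2/\Delta))$, and the middle term is at most $\Delta$. ∎

### B. Statistical Secrecy

The labels of Section V become expensive when Eve forges few read symbols and spends most of her budget destroying unread verifiers. To catch a forged fraction $w$, we now use checks on about $\lambda/w$ positions, for all scales $w\ge\Delta$ at once.

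Let $\mathcal K$ be the set of powers of two in $[2,4\lambda/\Delta]$, and put
$$\Psi(s)=\sum_{k\in\mathcal K}c_k(s/\lambda)^k,\qquad c_k=32\,\frac\lambda k\ln\frac{ek}\lambda,\qquad\varphi(w)=2w\ln\frac ew.$$
By convexity,
$$\Psi(\lambda)-\Psi(r)\le\Delta\Psi'(\lambda)\le32\Delta\log\frac4\Delta\,\ln\frac{4e}\Delta.\tag{6}$$

Give each $T\subseteq[N]$ of size $k\in\mathcal K$ the weight $\mathrm{wt}(T)=k!\,c_k\lambda^{-k}N^{1-k}$. All other sets have weight zero. The subsets of a set of size $sN$ then have total weight $\Psi(s)N-O(1)$, and at most $\Psi(s)N$.

For an error $e$, let $H=\{i:e_i=0\}$. For $S,H'\subseteq[N]$, put
$$\mathcal F(e,S,H')=\{T\subseteq H':T\not\subseteq H,\ T\not\subseteq S\}.$$
Think of $H'$ as a guess for $H$. Then $\mathcal F$ consists of the checks in $H'$ that Eve has disturbed but has not fully read.

**Lemma 10.** If $|S|\le rN$ and $|H|\ge\lambda N$, then
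$$\sum_{H':\,|H'|=|H|}e^{-\mathrm{wt}(\mathcal F(e,S,H'))}\le e^{(\varphi(\Delta)+o(1))N}.$$

*Proof.* Let $|H|=sN$ and $wN=\min\{|H'\setminus H|,|H'\setminus S|\}$. The set $H'$ arises from $H$ or from $S$ by adding $wN$ positions and deleting at most $wN$. So at most $2e^{\varphi(w)N}$ sets $H'$ have a given $w$. Since $\varphi$ increases on $[0,1]$, the terms with $w<\Delta$ obey the bound.

Let $w\ge\Delta$. Choose disjoint subsets of $H'\setminus H$ and of $H'\setminus S$, each of size $\lfloor wN/2\rfloor$. Every $T\subseteq H'$ that meets both lies in $\mathcal F$. By inclusion–exclusion,
$$\mathrm{wt}(\mathcal F)\ge[\Psi(s)-2\Psi(s-w/2)+\Psi(s-w)]N-O(1).$$
It suffices to show that the bracket is at least $\varphi(w)$. Each term of $\Psi$ contributes a nonnegative amount, which is nondecreasing in $s$.

If $w\ge\lambda$, the term $k=2$ contributes $8(w^2/\lambda)\ln(2e/\lambda)\ge\varphi(w)$. Otherwise choose $k\in\mathcal K$ with $2\lambda/w\le k<4\lambda/w$. Then $c_k\ge4\varphi(w)$, and already at $s=\lambda$ this term contributes at least $c_k(1-2/e)\ge c_k/4$. ∎

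A *pattern* is a pair $(T,z)$ with $z\in\Sigma^T$. We will declare some patterns allowed. A partial word is *legal* if all its patterns are allowed, and $\mathcal T$ denotes the set of legal words of length $N$. We may assume that Eve reads exactly $\lfloor rN\rfloor$ positions. Put
$$G(s)=s\ln q-\Psi(s),$$
which increases on $[0,1]$ when $q$ is large.

**Lemma 11.** For $q\ge q_0(r,p)$ and large $N$, the allowed patterns can be chosen so that the following hold.

1. $|\mathcal T|\ge e^{(G(1)-\Delta)N}$.
2. Each deterministic strategy of Eve has at most $e^{(G(r)+\Delta)N}$ legal views.
3. A partial word on $sN$ positions has at most $e^{(G(1)-G(s)+\Delta)N}$ extensions in $\mathcal T$.
4. For every view $(S,x_S)$ and all $e$ and $H'$, the number of extensions $x\in\mathcal T$ with $(x+e)_{H'}$ legal is at most $e^{(G(1)-G(r)+\Delta)N-\mathrm{wt}(\mathcal F(e,S,H'))}$.

*Proof.* Allow each pattern $(T,z)$ independently with probability $e^{-\mathrm{wt}(T)}$. Since $|\mathcal T|\le q^N$ and $\mathbb E|\mathcal T|\ge e^{G(1)N}$, statement 1 has probability at least $\frac12e^{-\Psi(1)N}$.

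Fix $e,S,H'$, a partial word $x_I$, and $j\notin I$. Call a value of $x_j$ *available* if the following holds for all $T\subseteq I\cup\{j\}$ containing $j$: the pattern $x_T$ is allowed, and so is $(x+e)_T$ if $T\in\mathcal F$. These patterns are distinct, because $e_T\neq0$ for $T\in\mathcal F$.

Let $\nu(I,j)$ be their total weight. The expected number of available values is $qe^{-\nu(I,j)}$. Also $\nu(I,j)\le2\Psi'(1)$, and adding one position to $I$ raises it by at most $2\Psi''(1)/N$.

Fix a small $\eta>0$, and call $j$ *crowded* if it has more than $qe^{-\nu(I,j)+\eta}$ available values. Group the relevant patterns by their value at $j$. The $q$ groups are independent, and each affects at most two values. By McDiarmid's inequality, $j$ is crowded with probability at most $e^{-cq}$, where $c>0$ depends only on $\Psi$ and $\eta$.

Different $j\notin I$ involve disjoint sets of patterns. So more than $\eta^2N$ positions are crowded with probability at most $2^Ne^{-cq\eta^2N}$. There are at most $(4q(q+1))^N$ choices of $e,S,H',x_I$. For large $q$, the union bound is below $\frac12e^{-\Psi(1)N}$. Hence we can fix patterns for which statement 1 holds and there are never more than $\eta^2N$ crowded positions.

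Now extend a partial word by $n$ available values, one at a time, choosing each next position by any adaptive rule. This defines a tree. Its number of leaves at depth $n$ is at most the largest product of branching numbers along a path. Indeed, a uniform random descent reaches each such leaf with probability equal to the reciprocal of its product.

Cut a path into stages of $\lceil\eta N\rceil$ steps. Only $O(\eta N)$ steps use a position that was crowded at the start of its stage. Availability only decreases along the path, so every other step has at most $qe^{-\nu(I,j)+O(\eta)}$ branches. The product is therefore at most
$$q^n\exp\Big(-\sum\nu(I,j)+O(\eta)N\Big),$$
where the sum runs over the steps and the implied constant depends only on $\Psi$. Choose $\eta$, before $q$, so that the $O(\eta)$ term is at most $\Delta/2$.

The sum counts the weight of each newly completed set once, or twice if the set lies in $\mathcal F$. Statement 4 follows by starting from $x_S$. Statements 2 and 3 follow with $H'=\emptyset$, using Eve's own rule for statement 2. ∎

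**Theorem 4.** For every abelian group $\Sigma$ of order $q\ge q_0(r,p)$ and every $\epsilon>0$,
$$\kappa^\epsilon(\Sigma)=O\big(\Delta\log^2(2/\Delta)\big),$$
with an absolute constant. The codes have leakage and error probability $2^{-\Omega(N)}$.

*Proof.* Put
$$R=G(\lambda)-G(r)-\varphi(\Delta)-11\Delta,\qquad L=\lceil e^{(G(r)+3\Delta)N}\rceil,\qquad Z=e^{\Delta N}.$$
Give each of $\lfloor e^{RN}\rfloor$ messages $L$ independent uniform words from $\mathcal T$. Alice sends one of the $L$ words of her message at random. Bob outputs the message of a nearest word. By (6), $R=\Delta\ln q-O(\Delta\log^2(2/\Delta))$, which is the required rate.

*Secrecy.* Let $P(v)$ be the fraction of $\mathcal T$ that extends a view $v$. Let $n_m(v)$ count the words of message $m$ that extend $v$. By Bernstein's inequality,
$$|n_m(v)-LP(v)|\le Z^{-1/2}LP(v)+Z$$
except with probability $2e^{-\sqrt Z/4}$. There are only $e^{O(N)}$ pairs $(m,v)$, so with probability $1-o(1)$ this holds for all of them. Summing over the legal views of any strategy and using statement 2 of Lemma 11 gives
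$$\sum_v|n_m(v)/L-P(v)|\le Z^{-1/2}+Z^{-1}.$$

*Reliability.* Fix $m$, a view $v=(S,x_S)$, and an error $e$ of weight at most $pN$. Say that $x'$ *confuses* $x\in\mathcal T$ if $x$ extends $v$ and $x'$ agrees with $x+e$ on some set $H'$ of size $|H|$. Let $\psi(x')$ be the fraction of $\mathcal T$ that $x'$ confuses.

For $x'\in\mathcal T$, such agreement requires $(x+e)_{H'}$ to be legal. Count the choices of $x$ by statement 4 of Lemma 11, count the choices of $x'$ by statement 3, and sum over $H'$ by Lemma 10. Dividing by $|\mathcal T|^2$ gives, for uniform $x'\in\mathcal T$,
$$\mathbb E\psi(x')\le e^{(\varphi(\Delta)-G(r)-G(\lambda)+5\Delta)N}.$$
Moreover, one word confuses at most $2^Nq^{pN}$ words. So for large $q$,
$$L\psi(x')\le2\big(2q^{-\Delta}e^{\Psi(1)+4\Delta}\big)^N\le1.$$

Sum $L\psi(x')$ over the words of all messages other than $m$. The terms are independent and lie in $[0,1]$. By the choice of $R$, the sum has mean at most 4. By the Chernoff bound, it exceeds $Z/6$ with probability at most $2^{-Z/6}$.

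Condition on those words, with the sum at most $Z/6$. The number of words of $m$ that they confuse is binomial with mean at most $Z/6$. It exceeds $Z$ with probability at most $2^{-Z}$. So with probability $1-o(1)$ it is at most $Z$ for all $(m,v,e)$.

A strategy of Eve assigns one error to each view. It therefore causes a decoding error with probability at most $Ze^{(G(r)+\Delta)N}/L\le Z^{-1}$. ∎

### C. The Least Symbol Length

Let $b^\epsilon(\xi)$ be the least value of $\log|\Sigma|$ for which $\mathsf C^\epsilon(\Sigma)\ge\Delta-\xi$.

**Theorem 5.** Fix $\rho_r,\rho_w>0$ with $\Delta>0$, and let $\mu=\min\{\rho_w,\Delta\}$. Let $\kappa$ be any limit point of $\kappa^\epsilon(\mathbb F_2^b)$ as $b\to\infty$ through even values, or of $\xi\,b^\epsilon(\xi)$ as $\xi\to0$. Both quantities stay bounded, and the following hold with an absolute constant $K$.

1. If $0<\epsilon<1$, then
$$\mu\ \le\ \Delta\log\Big(1+\frac{\rho_w}\Delta\Big)\ \le\ \kappa\ \le\ K\mu\log^2\frac2\mu.$$
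2. If $0\le\epsilon<1$ and $\Delta\ge\rho_w\ln(1/\rho_w)$, then $\kappa=h(\rho_w)$.

*Proof.* The lower bounds on the penalty are Theorem 1. For the upper bound in part 1, use Theorem 4 if $\mu=\Delta$. If $\mu=p$, use Theorem 3 and $h(p)\le p\log(e/p)$. Theorem 3 also gives boundedness and the upper bound in part 2.

The upper bounds on $b^\epsilon(\xi)$ follow by rounding the symbol length up to an even integer. For the lower bounds, note that every alphabet has a positive penalty, and only finitely many groups have order below a given bound. So the optimal alphabet size tends to infinity as $\xi\to0$, and part 2 of Theorem 1 applies. ∎

## VII. Consequences for 1-Round SMT

In 1-round SMT, Alice sends one symbol on each of $N$ wires. The adversary adaptively corrupts some of the wires, reading and replacing their contents. Protocols that use the same alphabet on every wire correspond to codes for the restricted AWTP channel [4]. If a fraction $(1-\Delta)/2$ of the wires is corrupted, the best rate over all alphabets is $\Delta$.

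**Corollary 1.** Let $0<\Delta\le1/10$, $0<\zeta<1$ and $0\le\epsilon<1$. Consider protocols with a common wire alphabet that tolerate a corrupted fraction $(1-\Delta)/2$, with leakage $\epsilon$ and vanishing error as $N\to\infty$. The least number of bits per wire that permits rate $(1-\zeta)\Delta$ is
$$\Theta\big(\zeta^{-1}\log(1/\Delta)\big),$$
with absolute constants. The upper bound is attained by explicit polynomial-time protocols with perfect secrecy.

*Proof.* For the upper bound, use Theorem 2 with $\beta=1/2$ and $b=\lceil b_0/\zeta\rceil$.

For the lower bound, $r=p\ge0.45$ gives $g_0\ge1/(3\Delta)\ge\Delta^{-1/2}$. By Theorem 1, rate $(1-\zeta)\Delta$ requires $\zeta\log q\ge\min\{\log q,\log g_0\}$. Since $\zeta<1$, this forces $\log q\ge\zeta^{-1}\log g_0$. ∎

## VIII. Concluding Remarks

We bounded the rate that an AWTP channel loses when its alphabet is fixed. When $\Delta\ge\rho_w\ln(1/\rho_w)$, the loss for large alphabets tends to $h(\rho_w)$ bits per symbol, which is the cost of describing the error positions. Near the threshold $\rho_r+\rho_w=1$, almost all of this cost can be avoided. For restricted channels, an alphabet of size polynomial in $1/\Delta$ then suffices for any fixed fraction of capacity, whereas the rate (1) needs an exponential one. Whether a polynomial alphabet suffices for the general channel remains open.

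## Appendix: Proof of Lemma 1

Let $\ell=2^{a/2}$. The hypothesis forces $\ell\ge8$. We use standard facts on algebraic geometry codes from [27].

*The function field.* The $m$th field of the Garcia–Stichtenoth tower over $\mathbb F_{\ell^2}$ [28] has genus at most $\ell^m$. It has $(\ell-1)\ell^m$ rational places lying over completely split places, and a totally ramified rational place $P_\infty$. It is Galois over the preceding field, with an elementary abelian group of order $\ell$ that acts by translating the last coordinate. Generator matrices of its one-point codes can be computed in polynomial time [29].

To obtain every length we use intermediate fields, as in [30]. Choose $m$ and a subgroup of order $2^s$ such that $N\le(\ell-1)\ell^m/2^s<2N$. Its fixed field has at least $N$ split rational places, besides the place $P$ below $P_\infty$. By the Hurwitz formula, its genus satisfies
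$$g\le\ell^m/2^s+1\le2N/(\ell-1)+1.$$
For $k<N$, the space $\mathcal L(kP)$ consists of the functions in $\mathcal L(2^skP_\infty)$ whose values at the split places are constant on orbits of the subgroup. So its evaluation code $C_k$ at $N$ places can be computed by linear algebra.

*Encoding.* Put $k_1=N-\lfloor p'N\rfloor-g-1$ and $k_2=\lfloor r'N\rfloor+2g-1$. Map the message linearly onto a complement of $C_{k_2}$ in $C_{k_1}$, and add a uniform word of $C_{k_2}$.

The dual distance of $C_{k_2}$ is at least $k_2-2g+2>r'N$, so the result is $r'$-uniform. For large $N$, the message has $k_1-k_2\ge(1-r'-p')N-3g\ge RN$ symbols.

*Decoding.* Given a received word $y$ with $f$ erasures, put $e_0=\lfloor(\lfloor p'N\rfloor-f)/2\rfloor$. By linear algebra, find $0\neq A\in\mathcal L((e_0+g)P)$ and $B\in\mathcal L((k_1+e_0+g)P)$ with $Ay=B$ at all unerased places. A solution exists, because some nonzero $A$ vanishes at all the errors.

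If $c$ is the sent function, then $B-Ac$ has at least $N-f-e_0>k_1+e_0+g$ zeros, so it is zero. Hence $A$ vanishes at every error. Erasing its at most $e_0+g$ zeros leaves more than $k_1$ correct symbols, and these determine $c$. ∎
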